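\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Relevance and Distance:\\ Random evidence and correlation lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition} }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{$\Box$\par\medskip}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that dependence among finite-valued variables becomes transitive, in a quantitative sense, once the middle variable receives diffuse random evidence, such as a reading with Gaussian noise. The dependence of $x$ and $z$ is then typically at least a constant times the product of their dependences on $y$. The constant involves neither the distribution nor the number of variables. We deduce that a correlation length, possibly infinite, exists in every dimension for stationary hidden Markov fields with positive, nontrivial pair potentials and Gaussian readings. We also prove that it exists for periodic states of the Gaussian Edwards--Anderson spin glass, at every positive temperature, in a nonzero constant or Gaussian field. In zero field we prove this for bonds at every positive temperature (in dimension at least two), and for spins at high temperature.
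\end{abstract}

\section{Introduction}

A network invites its reader to believe that if $x$ bears on $y$ and $y$ bears on $z$, then $x$ bears on $z$. Geiger and Heckerman [1993] showed that this belief is exactly what is needed for connectedness in Bayesian networks to coincide with relevance. They proved it for strictly positive binary distributions and for regular Gaussian distributions, and showed that it fails in general. Their question concerns only whether a dependence is zero. A user of a large network needs to know more: does a chain of strong dependences force a dependence of comparable strength, or can the rest of the network cancel it?

We answer this question for every distribution over finite-valued variables, provided the variables are observed through diffuse noise. Write $\dep(x,y)$ for the strength of dependence given the readings. We prove that
\[
\dep(x,z)\ \ge\ \varepsilon\,\dep(x,y)\,\dep(y,z)
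\]
except with probability $C\sqrt\varepsilon$, where $C$ depends only on the noise and on the number of values per variable. Thus $-\log\dep$ behaves like a distance. For Gaussian readings there is no further law of pairwise dependence: up to factors polynomial in the number of variables, every metric occurs.

The inequality has consequences for infinite networks. In a homogeneous network on $\Z^d$ one expects
\begin{equation}\label{rate}
\dep(0,x)=\exp\bigl(-\gamma(x)+o(|x|)\bigr)
\end{equation}
for a seminorm $\gamma$, whose reciprocal is the (quenched) correlation length. We prove this for stationary Markov fields with positive, nontrivial pair potentials, observed with Gaussian noise. We then treat the Edwards--Anderson spin glass with Gaussian couplings, viewing each coupling as random evidence about a bond. For its periodic states, Equation~\ref{rate} holds at every positive temperature in a nonzero constant or Gaussian field. In zero field it holds for bonds at every positive temperature when $d\ge2$, and, by a separate argument, for spins at high temperature. We do not settle the case of spins in zero field at lower temperatures. The rate $\gamma$ may vanish, and it may be random when the state is not ergodic.

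The qualitative form of our inequality is essentially known. It is a lemma of Popescu and Rohrlich [1992] on entangled states (see Gachechiladze and G\"uhne [2016]), and it is related to the factorization test of Shpilka and Volkovich [2010]. Meek [1995] showed that exact cancellations in Bayesian networks have measure zero, whereas Uhler et al.~[2013] showed that near cancellations are common in large ones. For ferromagnets, multiplicative inequalities follow from positivity [Griffiths, 1967; Graham, 1982] and yield a correlation length. Positivity also underlies the decay rates of Zerner [1998] for random potentials. In one dimension, rates come from products of random matrices [Atar and Zeitouni, 1997]. Spin glasses lack a counterpart of the second Griffiths inequality (see Okuyama and Ohzeki [2020]), and we know of no earlier proof of Equation~\ref{rate} for them when $d\ge2$.

Section 2 defines random evidence, and Section 3 proves the basic inequalities. Section 4 describes the possible patterns of dependence. Sections 5 and 6 treat homogeneous networks and spin glasses. The argument for spins in zero field occupies the Appendix.

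\section{Random Evidence}

A {\em variable} is a measurable function with finitely many values. We identify an event with its indicator, and write $\mu(f)$ for the mean of $f$ under a distribution $\mu$. Our distributions are themselves random; $\Pr$ and $\E$ refer to this outer randomness.

\begin{definition}
The {\em dependence} of two events is $\dep_\mu(F,G)=|\mu(FG)-\mu(F)\mu(G)|$. When an argument is a variable $y$, we take the maximum over the events $\{y=c\}$. We omit $\mu$ when it is clear.
\end{definition}

If $\lambda\ge0$ is a function of $y$ and $\mu(\lambda)>0$, then $\mu^\lambda=\lambda\mu/\mu(\lambda)$ is the result of updating $\mu$ by {\em virtual evidence} with likelihood $\lambda$ [Pearl, 1988].

\begin{definition}
A variable $y$ with values $0,\ldots,j$ is {\em $\rho$-diffuse} in a random distribution $\mu$ if $\mu=\nu^\lambda$ with $\lambda=e^{\ell(y)}$, where $\nu$ is a random distribution, $\ell(0)=0$, and, given $\nu$, the vector $(\ell(1),\ldots,\ell(j))$ has a density $f$ such that
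\[
\sum_{m\in\Z^j}\ \sup_{m+[0,1]^j}f\ \le\ \rho .
\]
\end{definition}

This bound is preserved by mixtures. Hence $y$ remains $\rho$-diffuse when $\mu$ is conditioned on a fixed event whose probability is almost surely positive.

\begin{definition}
A {\em sensor} of strength $\theta>0$ for $y$ reports the numbers $R_c=\theta\,1_{\{y=c\}}+\xi_c$, $0\le c\le j$, where the $\xi_c$ are standard normal and independent of each other and of everything else.
\end{definition}

Let $P$ be any distribution, attach sensors to some variables, including $y$, and let $\mu$ be the posterior. Take for $\nu$ the posterior given the other sensors. Then $\ell(c)=\theta(R_c-R_0)$, whose conditional law is a mixture of $j+1$ fixed nondegenerate normal laws. So $y$ is $\rho$-diffuse, with $\rho$ depending only on $\theta$ and $j$.

For example, Geiger and Heckerman refute transitivity with two independent fair coins $x,z$ and the pair $y=(x,z)$. After evidence $\lambda$ about $y$, the dependence of the coins is $|\lambda_{00}\lambda_{11}-\lambda_{01}\lambda_{10}|/(\sum\lambda_{ab})^2$. It vanishes when nothing is known about $y$ and when everything is known, but not for a typical reading.

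\begin{definition}
For families of nonnegative random variables, $X\lesssim Y$ means that there are $C,\alpha>0$ with $\Pr(X>tY)\le Ct^{-\alpha}$ for all $t\ge1$. The constants may depend on the parameters of a model, but not on the size of the network or on the positions of the variables.
\end{definition}

The relation $\lesssim$ is transitive, and it is preserved by sums, products, and maxima of a bounded number of terms.

\section{Three Laws of Dependence}

Fix events $F,G$ and a variable $y$. For real functions $\lambda$ of $y$, define the quadratic form
\[
Q_\mu(\lambda)=\mu(\lambda)\mu(\lambda FG)-\mu(\lambda F)\mu(\lambda G),
\qquad \|Q_\mu\|=\max_{|\lambda|\le1}|Q_\mu(\lambda)| .
\]
Thus $|Q_\mu(1)|=\dep(F,G)$. We first show that this single value typically controls the whole form.

\begin{lemma}\label{form}
If $y$ is $\rho$-diffuse and has at most $k$ values, then for $t>0$,
\[
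\Pr\bigl(\|Q_\mu\|>t\,|Q_\mu(1)|\bigr)\le C_k\,\rho\,t^{-1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $\nu$, and restrict $\ell$ to a cube $m+[0,1]^j$. Let $\pi$ be the distribution obtained for $\ell=m$. Then $\mu=\pi^\lambda$, where $\lambda=e^{\ell-m}$ lies in $V=\{1\}\times[1,e]^j$, and $Q_\mu(\lambda')=Q_\pi(\lambda\lambda')/\pi(\lambda)^2$. The event in question therefore implies
\[
|Q_\pi(\lambda)|<e^2\|Q_\pi\|/t .
\]
A quadratic form that vanishes on $V$ is zero, so $\|Q_\pi\|\le C_k\sup_V|Q_\pi|$. For a real polynomial $p$ of degree at most two on a convex body in $\mathbb R^j$, the set where $|p|<\varepsilon\sup|p|$ has relative volume at most $4j\sqrt\varepsilon$ [Brudnyi and Ganzburg, 1973]. Since $d\ell\le d\lambda$, the offending $\ell$ have volume at most $C_kt^{-1/2}$ in each cube. Multiply by the supremum of the density and sum over the cubes.
\end{proof}

\begin{theorem}\label{laws}
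Let $y$ be $\rho$-diffuse in $\mu$, with at most $k$ values, and let $F,G$ be any fixed events. With probability at least $1-C_k\rho\,t^{-1/2}$, the following hold.

\noindent Transitivity
\begin{equation}\label{trans}
\dep(F,y)\dep(y,G)\le t\dep(F,G).
\end{equation}
Composition: for every value $c$,
\begin{equation}\label{comp}
\dep(F,G\cap\{y=c\})\le\dep(F,y)+t\dep(F,G).
\end{equation}
Stability: for every function $0\le\lambda\le1$ of $y$ with $\mu(\lambda)>0$,
\begin{equation}\label{stab}
\mu(\lambda)^2\dep_{\mu^\lambda}(F,G)\le t\dep(F,G).
\end{equation}
\end{theorem}

\begin{proof}
Write $Q=Q_\mu$. By Lemma~\ref{form} we may assume that $9\|Q\|\le t\dep(F,G)$. The left side of Equation~\ref{stab} equals $|Q(\lambda)|$, which proves stability.

Let $1_c$ denote the indicator of $y=c$. Expanding the form gives
\[
Q(1)+Q(1_c)-Q(1-1_c)=\Cov(F,1_cG)+\mu(1_c)Q(1)-\mu(G)\Cov(F,1_c).
\]
Hence $|\Cov(F,1_cG)|\le4\|Q\|+\dep(F,y)$, which proves composition.

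For transitivity we use likelihoods of both signs. On the symmetric convex set $\{|\lambda|\le1,\ \mu(\lambda)=0\}$ the form factors as $Q(\lambda)=-\mu(\lambda F)\mu(\lambda G)$. Let $a$ and $b$ be the maxima of the two factors on this set, attained at $\lambda'$ and $\lambda''$. The choices $\pm(1_c-\mu(1_c))$ show that $a\ge\dep(F,y)$ and $b\ge\dep(y,G)$. If $|\mu(\lambda'G)|\ge b/3$ or $|\mu(\lambda''F)|\ge a/3$, then $\|Q\|\ge ab/3$. Otherwise, the two factors are at least $a/3$ and $b/3$ at $(\lambda'+\lambda'')/2$. In both cases $ab\le9\|Q\|$.
\end{proof}

A union bound over the values of $x$ and $z$ gives the inequality in the Introduction. Only $y$ needs to receive evidence, and no positivity or Markov property is required.

\section{Relevance as a Metric}

To show that transitivity is the only law of pairwise dependence, we need an upper bound. It comes from a standard percolation argument (compare Newman [1994]). For spins $\sigma_u=\pm1$ and an edge $e=\{u,v\}$, we call $\sigma_e=\sigma_u\sigma_v$ a {\em bond}.

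\begin{lemma}\label{paths}
Let $\mu\propto\exp(\sum_eK_e\sigma_e+\sum_uh_u\sigma_u)$ on a finite graph, and let $\phi,\psi$ be functions of the spins in the sets $X,Y$. Then
\[
|\Cov(\phi,\psi)|\le2\|\phi\|_\infty\|\psi\|_\infty\sum_{\omega}\prod_{e\in\omega}4|K_e| ,
\]
where $\omega$ ranges over the simple paths from $X$ to $Y$, including those of length zero.
\end{lemma}

\begin{proof}
Draw independent copies $\sigma,\sigma'$. Given them, open each edge independently with probability $1-\exp(-2|K_e|-K_e(\sigma_e+\sigma'_e))\le4|K_e|$. A closed edge contributes a constant factor to the joint weight. Hence, given the open edges, the law is invariant under exchanging the two copies on any open cluster. The covariance is half the mean of $(\phi-\phi')(\psi-\psi')$. If no open path joins $X$ to $Y$, exchanging the copies on the clusters that meet $X$ reverses the sign of this product. A union bound over paths completes the proof.
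\end{proof}

Following Geiger and Heckerman [1993], two variables are {\em coupled} if no partition of the variables into two independent sets separates them. They show that this is the same as being connected in a minimal Bayesian network. We allow metrics to take the value $\infty$.

\begin{theorem}\label{metric}
Let $U$ consist of $n\ge2$ variables, each with at most $k$ values and a sensor of strength $\theta$. There is a constant $C=C(k,\theta)$ with the following properties.
\begin{enumerate}
\item For every distribution $P$, with probability at least $1-1/n$, the posterior satisfies $\dep(x,y)=n^Ce^{-D(x,y)}$ for all $x\ne y$, where $D$ is a metric that is finite exactly on the pairs coupled in $P$.
\item For every metric $D$ on $U$ there is a strictly positive binary $P$ such that, with probability at least $1-1/n$, the posterior satisfies $n^{-C}e^{-D(x,y)}\le\dep(x,y)\le e^{-D(x,y)}$ for all $x\ne y$.
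\end{enumerate}
\end{theorem}

\begin{proof}
Take $t=n^C$ in Equation~\ref{trans} and a union bound over all triples and values. The resulting inequalities say that $D=\log(t/\dep)$ satisfies the triangle inequality.

Posterior covariances are real analytic in the readings, so each $\dep(x,y)$ is almost surely zero or almost surely positive. By Equation~\ref{trans}, the second alternative divides $U$ into equivalence classes. Repeated use of Equation~\ref{comp}, in both arguments, shows that each class is almost surely independent of its complement in the posterior. The posterior and $P$ differ by a product of positive functions of single variables, so they have the same independent partitions. Hence the classes are those of the relation {\em coupled}.

For the second part, let $P\propto\exp(\sum K_{xy}\sigma_x\sigma_y)$, with the sum over unordered pairs and $K_{xy}=e^{-D(x,y)}/8n$. The readings only add fields $h_x$. By Lemma~\ref{paths} and the triangle inequality,
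\[
\dep(x,y)\le2e^{-D(x,y)}\sum_{m\ge1}n^{m-1}(2n)^{-m}\le e^{-D(x,y)} .
\]
If the edge $\{x,y\}$ is removed, the two spins have nonnegative covariance, as in any ferromagnet with arbitrary fields [Fortuin et al., 1971]. Restoring the edge multiplies their odds ratio by $e^{4K_{xy}}$. So their posterior table $p$ satisfies
\[
\dep(x,y)=p_{++}p_{--}-p_{+-}p_{-+}\ge4K_{xy}\,p_{+-}p_{-+}.
\]
With probability at least $1-1/n$ all fields are $O(\log n)$. Since $\sum_yK_{xy}\le1$, every entry of $p$ is then at least $n^{-O(1)}$.
\end{proof}

\section{Homogeneous Networks}

We now place the variables on $\Z^d$, with $|x|$ the maximum norm. A random object is {\em stationary} if its law is invariant under shifts. The next theorem reduces approximate transitivity to an exact metric. Its last two paragraphs are the usual shape theorem for stationary metrics [Boivin, 1990; Bj\"orklund, 2010].

\begin{theorem}\label{shape}
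Let $r(x,y)\in[0,1]$ be a stationary symmetric random array on $\Z^d$, with $r(x,x)=1$. Suppose that $r(x,y)r(y,z)\lesssim r(x,z)$, and that $1\lesssim r(x,y)$ for adjacent sites. Then there is a shift-invariant random seminorm $\gamma$ on $\mathbb R^d$ such that, almost surely,
\[
-\log r(0,x)=\gamma(x)+o(|x|)\qquad\mbox{as }|x|\to\infty .
\]
\end{theorem}

\begin{proof}
Put $g=-\log r$. Chaining the hypotheses shows that each $g(x,y)$ has all moments. Define
\[
W(y)=\sup_{x,z}\Bigl(g(x,z)-g(x,y)-g(y,z)-\sqrt{|x-y|+|y-z|}\Bigr)\ \ge0 .
\]
A union bound gives $\Pr(W(y)>t)\le Ce^{-\alpha t}$. In particular, $W(y)=o(|y|)$ almost surely.

Consider a chain $x_0,\ldots,x_m$ of total length $L$. Remove its first, third, fifth, \ldots\ interior points, and repeat until none is left. In round $i=0,1,\ldots$ at most $m2^{-i}$ points are removed, their pairs of adjacent steps are disjoint, and the total length is at most $L$. By the Cauchy--Schwarz inequality, the square roots incurred in all rounds sum to at most $\sum_i\sqrt{m2^{-i}L}\le4\sqrt{mL}\le\varepsilon L+4m/\varepsilon$. Hence $g(x_0,x_m)\le\sum_ic_\varepsilon(x_{i-1},x_i)$, where
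\[
c_\varepsilon(x,y)=g(x,y)+W(x)+W(y)+\varepsilon|x-y|+4/\varepsilon .
\]
Let $D_\varepsilon$ be the shortest-path metric for the costs $c_\varepsilon$. It is stationary, and $g\le D_\varepsilon\le c_\varepsilon$. It suffices to prove the conclusion for $D=D_\varepsilon$, because the resulting seminorms then converge as $\varepsilon\to0$ to one that serves for $g$.

For $v\in\Z^d$, the subadditive ergodic theorem [Kingman, 1968] gives a limit $\gamma(v)$ of $D(0,nv)/n$, almost surely and in $L^1$. It is invariant under every shift $a$, since $D(nv,nv+a)=o(n)$. By stationarity, $D(a_n,a_n+nv)/n\to\gamma(v)$ in $L^1$ for every fixed sequence $a_n$. Thus $\gamma$ is symmetric, subadditive, and homogeneous, and it extends to a seminorm.

Let $u(x)=D(0,x)$. By the ergodic theorem, the $2d$-th powers of the increments of $u$ along the edges of $[-L,L]^d$ sum to $O(L^d)$ almost surely. Morrey's inequality, applied to the multilinear interpolation of $u$, gives $|u(x)-u(y)|\le R\sqrt{L|x-y|}$ in this cube, with a finite random $R$ that does not depend on $L$. Fix an integer $q$. For large $x$ put $n=\lfloor|x|/q\rfloor$, and round $x/n$ toward zero to $v\in\Z^d$. Then $|x-nv|\le|x|/q$, and $v$ ranges over a finite set. Therefore $\limsup|u(x)-\gamma(x)|/|x|=O(q^{-1/2})$. Let $q\to\infty$.
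\end{proof}

If $X_x\lesssim Y_x$ for $x\in\Z^d$, then by the Borel--Cantelli lemma $X_x\le|x|^CY_x$ for all large $x$, almost surely. Comparisons by $\lesssim$ therefore transfer exponential rates. An event is {\em local} if it involves finitely many sites, and $G+x$ denotes a translate of $G$.

\begin{theorem}\label{hidden}
Let $P$ be a stationary finite-valued Markov field on $\Z^d$, specified by one strictly positive nearest-neighbor potential matrix for each axis, none of rank one. Give every site a sensor of strength $\theta$. Then the posterior almost surely satisfies Equation~\ref{rate} for a shift-invariant seminorm $\gamma$, and
\begin{equation}\label{all}
\dep(F,G+x)\le\exp\bigl(-\gamma(x)+o(|x|)\bigr)
\end{equation}
for all local events $F,G$. If $P$ is ergodic, then $\gamma$ is deterministic.
\end{theorem}

\begin{proof}
The posterior has the potentials of $P$, together with single-site factors whose logarithms have Gaussian tails. Thus each value of a site has probability $\gtrsim1$, whatever is known about other sites. Let $x,y$ be adjacent. Using Equation~\ref{stab}, condition on fixed values of their other neighbors, one at a time. This shows that $\dep(x,y)$ is $\gtrsim$ the dependence of a table proportional to $\psi(a,b)u(a)v(b)$, where $\psi$ is the potential and all ratios of values of $u$, and of $v$, are $\lesssim1$. Some $2\times2$ minor of $\psi$ is nonzero, so the same minor of the table has modulus $\gtrsim1$. A minor of a probability table has modulus at most four times its dependence. Hence $\dep(x,y)\gtrsim1$.

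By Equation~\ref{trans}, Theorem~\ref{shape} applies to $r(x,y)=\dep(x,y)$, $x\ne y$. For a fixed local $F$ and any event $G'$, Equation~\ref{comp} gives $\dep(F,G')\lesssim\max_u\dep(u,G')$ over the sites $u$ of $F$. Equation~\ref{trans} gives $\dep(u,G')\lesssim\dep(0,G')$. Doing this in both arguments yields $\dep(F,G+x)\lesssim\dep(0,x)$. Finally, an ergodic field together with independent, identically distributed noise is ergodic.
\end{proof}

So a single correlation length governs inference in the field: no local query has a longer range than a query about one site. No assumption of weak interaction is needed.

\section{Spin Glasses}

The spin glass of Edwards and Anderson [1975] on a finite graph is
\[
\mu(\sigma)\propto\exp\Bigl(\beta\sum_eJ_e\sigma_e+\beta\sum_xh_x\sigma_x\Bigr),\qquad0<\beta<\infty .
\]
We take the $J_e$ independent, with a common normal law of any mean and positive variance. The $h_x$ are independent, identically distributed, and independent of $J$. Each bond $\sigma_e$ is diffuse, with $\nu$ the distribution obtained by setting $J_e=0$.

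\begin{definition}
The field is {\em nonvanishing} if $\E(|h_x|^{-a}+e^{a|h_x|})<\infty$ for some $a>0$. Nonzero constants and nondegenerate Gaussian fields are examples.
\end{definition}

\begin{definition}
Take the model on the torus $(\Z/N\Z)^d$ and extend it periodically to $\Z^d$. A {\em periodic state} is a subsequential limit in law of $(J,h,\mu)$ as $N\to\infty$.
\end{definition}

Periodic states exist by compactness. They are stationary, and in them $\mu$ is almost surely a Gibbs distribution for $(J,h)$; see Aizenman and Wehr [1990].

\begin{theorem}\label{glass}
In each of the following cases, every periodic state has a shift-invariant random seminorm $\gamma$ for which the stated relations hold almost surely.
\begin{enumerate}
\item The field is nonvanishing, and $d$ and $\beta$ are arbitrary. Then
\[
-\log|\Cov(\sigma_0,\sigma_x)|=\gamma(x)+o(|x|),
\]
and Equation~\ref{all} holds for all local events.
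\item The field is zero, $d\ge2$, and $\beta$ is arbitrary. Then for all edges $e,f$,
\[
-\log|\Cov(\sigma_e,\sigma_{f+x})|=\gamma(x)+o(|x|),
\]
and Equation~\ref{all} holds for all local events invariant under $\sigma\mapsto-\sigma$.
\item The field is zero and $\beta\le\beta_0$, where $\beta_0>0$ depends on $d$ and the law of $J_e$. Then $\gamma$ is a deterministic norm, and
\[
-\log|\mu(\sigma_0\sigma_x)|=\gamma(x)+o(|x|).
\]
\end{enumerate}
Whenever the Gibbs distribution is almost surely unique, $\gamma$ is deterministic.
\end{theorem}

In zero field a spin is independent of all the bonds, so Theorem~\ref{laws} gives no transitivity for spins. The third case rests instead on the following substitute for the Griffiths inequality, which is proved in the Appendix.

\begin{theorem}\label{zero}
For each degree bound $\Delta$ and each normal law of positive variance there is $\beta_0>0$ with the following property. For $0<\beta\le\beta_0$, the zero-field spin glass on any finite connected graph of degree at most $\Delta$ satisfies
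\[
|\mu(\sigma_x\sigma_y)\,\mu(\sigma_y\sigma_z)|\lesssim|\mu(\sigma_x\sigma_z)| ,
\]
and $1\lesssim|\mu(\sigma_x\sigma_y)|$ for adjacent $x,y$. The constants depend only on $\Delta$, the law, and $\beta$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{glass}:}
We establish all comparisons on large tori, uniformly in $N$. They pass to the limit, because $\{X>tY\}$ is open when $X$ and $Y$ are continuous functions of $\mu$.

Consider the first two cases. Equation~\ref{stab}, with $\lambda=\exp(-\beta J_e\sigma_e-\beta|J_e|)$, shows that a dependence computed with $J_e=0$ is $\lesssim$ the original one. The other bonds remain diffuse, so we may delete any bounded number of edges in this way.

In case 1, isolate the sites of a path $x,y,z$. They become independent, with means $m_u=\tanh\beta h_u$. Then
\[
\Cov(\sigma_x\sigma_y,\sigma_y\sigma_z)=m_xm_z(1-m_y^2),\qquad
\Cov(\sigma_x\sigma_y,\sigma_y)=m_x(1-m_y^2),
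\]
and both have modulus $\gtrsim1$. In case 2, let $e,f$ be adjacent sides of a square, and delete all edges touching the square except its other sides $e',f'$. Then $\Cov(\sigma_e,\sigma_f)=\tanh\beta J_{e'}\tanh\beta J_{f'}$, which has modulus $\gtrsim1$. In both cases, Equation~\ref{trans} now gives, for edges $e,f$ at bounded distance and any event $G$,
\begin{equation}\label{move}
1\lesssim\dep(\sigma_e,\sigma_f),\qquad\dep(\sigma_f,G)\lesssim\dep(\sigma_e,G).
\end{equation}
Fix an edge $e$ at the origin. Theorem~\ref{shape} applies to $r(x,y)=\dep(\sigma_{e+x},\sigma_{e+y})$, $x\ne y$, and yields $\gamma$. A local flip-invariant event $F$ is a disjoint union of events that prescribe the bonds in a box. Equations~\ref{comp} and \ref{move} therefore give
\begin{equation}\label{even}
\dep(F,G)\lesssim\dep(\sigma_e,G).
\end{equation}
Using Equations~\ref{move} and \ref{even} in both arguments proves case 2.

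In case 1 we must recover spins from bonds. Let $G$ not involve $\sigma_0$. For a configuration $\eta$ of the origin and its neighbors, put $q(\eta)=\Cov(1_\eta,G)$ and $u(\eta)=q(\eta)+q(-\eta)$. Equation~\ref{even} controls $u$. Let $\eta'$ be $\eta$ with the origin flipped, and let $s=\sum_{v\sim0}J_{0v}\eta_v$. Then $q(\eta')=q(\eta)e^{-2\beta\eta_0(s+h_0)}$. Combining this with the same identity for $-\eta$ gives
\[
2\sinh(2\beta\eta_0h_0)\,q(\eta)=e^{2\beta\eta_0h_0}u(\eta)-e^{2\beta\eta_0s}u(\eta').
\]
As the field is nonvanishing, $\dep(\sigma_0,G)\lesssim\dep(\sigma_e,G)$. A configuration in a box around the origin is determined by $\sigma_0$ and the bonds. So, for such $G$, composition extends Equation~\ref{even} to every local $F$. Thus $\dep(F,G+x)\lesssim r(0,x)$ for all local $F,G$ and large $x$. Conversely, $1\lesssim\dep(\sigma_0,\sigma_e)$ and two uses of Equation~\ref{trans} give $r(0,x)\lesssim\dep(\sigma_0,\sigma_x)$. This proves case 1.

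In case 3, Theorems~\ref{zero} and \ref{shape} apply to $r(x,y)=|\mu(\sigma_x\sigma_y)|$. Lemma~\ref{paths} gives $\E r(0,x)\le2\sum_{m\ge|x|}(8d\beta\,\E|J_e|)^m$, so $\gamma$ is a norm for small $\beta$. For small $\beta$ the Gibbs distribution is almost surely unique [Newman, 1994]. Whenever it is unique, $\gamma$ is a shift-invariant function of $(J,h)$, and hence constant. $\Box$

\section{Summary}

Under diffuse evidence, dependence among finite-valued variables obeys quantitative laws of transitivity, composition, and stability, with constants that do not involve the size of the network. These laws turn the correspondence between connectedness and relevance into one between distance and strength of relevance. For the hidden Markov fields of Theorem~\ref{hidden} and the spin glasses of Theorem~\ref{glass}, transitivity takes the place of positivity in proving that a correlation length exists. Spin correlations in zero field beyond high temperature remain open.

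\section*{Appendix: Spins in Zero Field}

We prove Theorem~\ref{zero}. The proof bounds a connected four-point function by products of two-point functions, in the spirit of the tree bound of Aizenman [1982] for ferromagnets, and applies this bound where such a product is largest. Monotonicity in the couplings is replaced by fractional moment estimates in the manner of Aizenman and Molchanov [1993].

Assume $\beta\le1$ and put $\tau_e=\tanh\beta J_e$. For a set $T$ of deleted edges, let $Z_T(\phi)$ be the uniform average of $\phi\prod_{e\notin T}(1+\tau_e\sigma_e)$, and let $\av\phi_T=Z_T(\phi)/Z_T(1)$. We write $\av{pq}_T$ for $\av{\sigma_p\sigma_q}_T$, omit $T$ when it is empty, and put $\sigma_T=\prod_{e\in T}\sigma_e$. Constants $C,C_0,C_1$ depend only on $\Delta$ and the law of the couplings, not on $\beta$.

Fix $x,y,z$. An {\em animal} is a connected subgraph $K$ that contains $y$, and $|K|$ is its number of edges. At most $C^m$ animals have $m$ edges.

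\begin{lemma}\label{local}
There are a constant $C_0$ and a random $W\ge1$, with $\E W^{1/4}\le C_0$, such that for every animal $K$, all sets $T,T'$ of its edges, and all vertices $p,q$ in $K$ or in $\{x,z\}$,
\begin{eqnarray}
\textstyle\prod_{e\in K}e^{3|J_e|}&\le&WC_0^{|K|},\label{a1}\\
|\av{\sigma_p\sigma_q\sigma_{T'}}_T|&\le&WC_0^{|K|}\beta^{-|T'|}|\av{pq}|.\label{a2}
\end{eqnarray}
\end{lemma}

\begin{proof}
The variable $t_e=\tau_e/\beta$ satisfies $|t_e|\le|J_e|$. Its density is that of $J_e$ times $\cosh^2\beta J_e$, so it is at most $Ce^{-|t|}$. Hence $\E|a+bt_e|^{-1/2}\le C(|a|+|b|)^{-1/2}$ for real $a,b$. Condition on the couplings outside $K$. Then
\[
Z(\sigma_p\sigma_q)=\sum_{S\subseteq K}b_S\prod_{e\in S}t_e,\qquad b_S=\beta^{|S|}Z_K(\sigma_p\sigma_q\sigma_S).
\]
Integrating one variable at a time gives $\E|Z(\sigma_p\sigma_q)|^{-1/2}\le C^{|K|}|b_S|^{-1/2}$ for each $S$. So $R=\max_S|b_S|/|Z(\sigma_p\sigma_q)|$, read as zero if all $b_S$ vanish, satisfies $\E R^{1/2}\le(2C)^{|K|}$. Moreover,
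\[
|Z_T(\sigma_p\sigma_q\sigma_{T'})|
=\Bigl|\sum_{S\subseteq K\setminus T}\beta^{|S|-|S\triangle T'|}\,b_{S\triangle T'}\prod_{e\in S}t_e\Bigr|
\le\beta^{-|T'|}\max_S|b_S|\prod_{e\in K}(1+|J_e|),
\]
and $Z(1)\le2^{|K|}Z_T(1)$. Thus both inequalities hold with $WC_0^{|K|}$ replaced by $X=2^{|K|}(1+R)\prod_{e\in K}e^{3|J_e|}$. By the Cauchy--Schwarz inequality, $\E X^{1/4}\le C^{|K|+1}$. Let $W$ be the maximum of $XC_0^{-|K|}$ over $K,p,q$. For large $C_0$, summing over these choices bounds $\E W^{1/4}$.
\end{proof}

If $x,y$ are adjacent, take $p=x$, $q=y$, and let $K$ and $T'$ consist of their edge. This proves the second assertion of Theorem~\ref{zero}.

The rest of the argument is deterministic. Relative to an animal $K$, write $X\preceq Y$ if
\[
|X|\le(W/\beta)^kC^{|K|+1}\,Y
\]
with an absolute constant $k$. The values of $k$ and $C$ increase finitely many times below.

We use the following walk expansion. Let $e_1,\ldots,e_j$ be the edges at a vertex $a$ that are not in $T$, in a fixed order. Let $a_i$ be the other end of $e_i$, and put $T_i=T\cup\{e_1,\ldots,e_i\}$. Suppose $\phi$ does not involve $\sigma_a$. Then $Z_{T_j}(\sigma_a\phi)=0$, so deleting the edges in turn gives
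\begin{equation}\label{walk}
\av{\sigma_a\phi}_T=\sum_ic_i(T)\av{\sigma_{a_i}\phi}_{T_i},\qquad c_i(T)=\tau_{e_i}\av{\chi_{T_i\setminus T}}_T ,
\end{equation}
where $\chi_F=\prod_{e\in F}(1+\tau_e\sigma_e)^{-1}$ lies between $2^{-|F|}$ and $\prod_{e\in F}e^{2|J_e|}$.

Suppose a quantity satisfies $X(a,T)=Y(a,T)$ at certain {\em terminal} pairs, and
\[
X(a,T)=\sum_ic_i(T)X(a_i,T_i)+Y(a,T)
\]
at all others. Iteration ends, since each step deletes an edge. It expresses $X(a,T)$ as a sum, over walks, of a product of coefficients times the value of $Y$ at the end of the walk. At most $\Delta^m$ walks have $m$ steps. Let $K$ be an animal containing $a$ and $T$. Adding the edges deleted by such a walk gives an animal $K'$ with $|K'|\le|K|+\Delta m$. By Equation~\ref{a1}, the product of coefficients has modulus at most $\beta^mWC_0^{|K'|}$. Summing a geometric series, we obtain the following rule.

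\medskip\noindent{\bf Summation rule.} Let $B\ge1$. If $Y\preceq B^mA$ relative to $K'$ at the end of each walk of $m$ steps, and $\beta B$ is small enough, then $X(a,T)\preceq A$ relative to $K$. The constants in the conclusion do not depend on $B$.

\begin{lemma}\label{influence}
Let $p\in\{x,z\}$, let $F$ be a set of edges at a vertex $w$, and let $T$ be disjoint from $F$. For small $\beta$, relative to any animal containing $u,w,T$, and $F$,
\[
\av{up}_{T\cup F}-\av{up}_T\preceq|\av{wp}| .
\]
\end{lemma}

\begin{proof}
Call the difference $X(u,T)$, and put $D=\dist(u,w)\le|K|$. Add to $K$ the edges at $u$ and a shortest path from $w$ to $u$. If $u'$ is $u$ or a neighbor of $u$, then Equation~\ref{a2}, with $T'$ a path from $w$ to $u'$, gives
\begin{equation}\label{far}
\av{u'p}_{T''}\preceq\beta^{-D}|\av{wp}|
\end{equation}
for every set $T''$ of edges of the enlarged animal. Declare $(u,T)$ terminal if $u=p$, where $X=0$, or if $D\le1$, where Equation~\ref{far} gives $X\preceq|\av{wp}|$. At other pairs no edge at $u$ belongs to $F$, and Equation~\ref{walk} gives the recursion with
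\[
Y(u,T)=\sum_i\bigl(c_i(T\cup F)-c_i(T)\bigr)\av{u_ip}_{T_i\cup F}.
\]
Here
\[
c_i(T\cup F)-c_i(T)=\tau_{e_i}\Cov_T(\chi_{T_i\setminus T},\chi_F)/\av{\chi_F}_T .
\]
Apply Lemma~\ref{paths} to this covariance. The relevant paths have $m\ge D-2$ edges. There are at most $(\Delta+1)\Delta^m$ of each length, and each contributes at most $(4\beta)^mWC_0^{|K|+\Delta+m}$. Since $D\le|K|$, it follows that $c_i(T\cup F)-c_i(T)\preceq\beta^D$. With Equation~\ref{far}, this gives $Y\preceq|\av{wp}|$. Apply the summation rule with $B=1$.
\end{proof}

We now complete the proof. Put $S(w)=|\av{xw}\av{wz}|$ and $g=|\av{xz}|$. For a constant $B\ge1$ chosen below, let $b$ maximize $S(w)B^{-\dist(w,y)}$, and put $L=\dist(b,y)$. Then
\[
S(y)\le B^{-L}S(b),\qquad S(w)\le B^{\dist(w,b)}S(b).
\]
We may assume $g\le S(b)$, since otherwise $S(y)\le g$. Define
\[
U(a,T)=\av{abxz}_T-\av{ax}_T\av{bz}_T-\av{az}_T\av{bx}_T-\av{ab}_T\av{xz}_T .
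\]
We work relative to animals containing $a,b$, and $T$. Declare $(a,T)$ terminal if $a$ is $x$, $z$, or $b$. There $U$ equals $-2\av{xz}_T\av{bx}_T$, $-2\av{xz}_T\av{bz}_T$, or $-2\av{bx}_T\av{bz}_T$, so $U\preceq S(b)$ by Equation~\ref{a2}. At other pairs, apply Equation~\ref{walk} to each factor that contains $a$. This gives the recursion with
\begin{eqnarray*}
Y(a,T)&=&\sum_ic_i(T)\Bigl[\av{a_ix}_{T_i}\bigl(\av{bz}_{T_i}-\av{bz}_T\bigr)+\av{a_iz}_{T_i}\bigl(\av{bx}_{T_i}-\av{bx}_T\bigr)\\
&&\hspace{5em}+\av{a_ib}_{T_i}\bigl(\av{xz}_{T_i}-\av{xz}_T\bigr)\Bigr].
\end{eqnarray*}
By Equation~\ref{a2} and Lemma~\ref{influence} with $w=a$, the first two terms are $\preceq S(a)$ and the third is $\preceq g$. The summation rule yields $U(a,\emptyset)\preceq B^{\dist(a,b)}S(b)$.

Consequently there are $k$ and $C_1\ge2$, independent of $B$ and $\beta$, such that the following hold with $M=(W/\beta)^kC_1^{L+1}$. For every integer $r\ge0$, with $a$ ranging over the vertices within distance $r$ of $b$,
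\begin{eqnarray}
|U(a,\emptyset)|&\le&M(C_1B)^rS(b),\label{e1}\\
|\av{abxz}|&\le&M(C_1/\beta)^rg,\label{e2}\\
|\av{bx}|&\le&M(C_1\beta)^r\max_a|\av{ax}|\qquad\mbox{if }r\le\dist(b,x).\label{e3}
\end{eqnarray}
The first two use an animal made of shortest paths from $y$ to $b$ and from $b$ to $a$; the second is Equation~\ref{a2}. The third follows from $r$ steps of Equation~\ref{walk} starting at $b$, followed by Equation~\ref{a2}.

Set $B=C_1^4$, and take $\beta_0$ so small that all the preceding estimates apply and $C_1^4B\beta_0\le1$. Let $r$ be the least positive integer with $M^2(C_1^2B\beta)^r\le1/6$. By minimality, $C_1^{2r}\le6C_1^2M^2$. We claim that
\begin{equation}\label{claim}
S(b)\le2M^2C_1^{2r}g .
\end{equation}
If $\dist(b,x)\le r$, use Equation~\ref{e2} with $a=x$ and Equation~\ref{e3}, both at radius $\dist(b,x)$, and multiply them.

Otherwise, let $a$ attain the maximum in Equation~\ref{e3}, and put $\kappa=M(C_1\beta)^r\le1$. Then $|\av{ax}\av{bz}|\ge S(b)/\kappa$. On the other hand,
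\[
|\av{az}\av{bx}|\le\kappa S(a)\le B^rS(b),\qquad|\av{ab}\av{xz}|\le S(b).
\]
These two terms and $|U(a,\emptyset)|$ are each at most $M(C_1B)^rS(b)\le S(b)/(6\kappa)$. Hence $|\av{abxz}|\ge S(b)/(2\kappa)$, and Equation~\ref{e2} gives Equation~\ref{claim}.

Finally,
\[
S(y)\le B^{-L}S(b)\le12C_1^2M^4B^{-L}g=12C_1^6(W/\beta)^{4k}g .
\]
Since $\E W^{1/4}\le C_0$, Markov's inequality gives $S(y)\lesssim g$. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. (1982). Geometric analysis of $\phi^4$ fields and Ising models. {\em Comm. Math. Phys.} 86.

Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies. {\em Comm. Math. Phys.} 157.

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. {\em Comm. Math. Phys.} 130.

Atar, R. and Zeitouni, O. (1997). Lyapunov exponents for finite state nonlinear filtering. {\em SIAM J. Control Optim.} 35.

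Bj\"orklund, M. (2010). The asymptotic shape theorem for generalized first passage percolation. {\em Ann. Probab.} 38.

Boivin, D. (1990). First passage percolation: the stationary case. {\em Probab. Theory Related Fields} 86.

Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. {\em Math. USSR Izv.} 7.

Edwards, S. and Anderson, P. (1975). Theory of spin glasses. {\em J. Phys. F} 5.

Fortuin, C., Kasteleyn, P., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. {\em Comm. Math. Phys.} 22.

Gachechiladze, M. and G\"uhne, O. (2016). Completing the proof of ``Generic quantum nonlocality''. arXiv:1607.02948.

Geiger, D. and Heckerman, D. (1993). Dependence and relevance: A probabilistic view. arXiv:1611.02126.

Graham, R. (1982). Correlation inequalities for the truncated two-point function of an Ising ferromagnet. {\em J. Stat. Phys.} 29.

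Griffiths, R. (1967). Correlations in Ising ferromagnets I. {\em J. Math. Phys.} 8.

Kingman, J. (1968). The ergodic theory of subadditive stochastic processes. {\em J. Roy. Statist. Soc. B} 30.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. {\em Proc. UAI.}

Newman, C. (1994). Disordered Ising systems and random cluster representations. In {\em Probability and Phase Transition}, Kluwer.

Okuyama, M. and Ohzeki, M. (2020). Inequality for local energy of Ising models with quenched randomness and its application. arXiv:2001.10707.

Pearl, J. (1988). {\em Probabilistic Reasoning in Intelligent Systems.} Morgan Kaufmann.

Popescu, S. and Rohrlich, D. (1992). Generic quantum nonlocality. {\em Phys. Lett. A} 166.

Shpilka, A. and Volkovich, I. (2010). On the relation between polynomial identity testing and finding variable disjoint factors. {\em Proc. ICALP.}

Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. {\em Ann. Statist.} 41.

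Zerner, M. (1998). Directional decay of the Green's function for a random nonnegative potential on $\Z^d$. {\em Ann. Appl. Probab.} 8.
\par}

\end{document}
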